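# Equal Opportunity at Zero Training Error: Sharp Limits for Linear Classification of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Kini, Paraskevas, Oymak and Thrampoulidis observed that their group-sensitive SVM (GS-SVM) can be tuned to satisfy *Equal Opportunity* (EO) while fitting the training set. We determine how far this observation extends. The model is an isotropic Gaussian mixture with balanced labels, a fixed number of groups with linearly independent means, and dimension-to-sample ratio $d/n\to\gamma$.

For all but countably many $\gamma$, we decide whether *any* learning rule that does not know the orientation of the means can return a linear classifier with zero training error, vanishing EO gap and better-than-chance accuracy. When it can, we find the optimal error and attain it with a tuning-free quadratic program. We also give an explicit formula for the margins at which GS-SVM satisfies EO. These margins need not be positive, and when they are, GS-SVM is strictly suboptimal.

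For two orthogonal means of equal, fixed norm and minority prior $p\to0$, three scales separate. Fair interpolators exist for all $\gamma\ge1/2$, they become learnable at $\gamma=1$, and GS-SVM reaches them only at $\gamma\sim1/(2\pi p)$. For other geometries there is also a sharp *upper* threshold on $\gamma$, above which no rule succeeds.

## 1 Introduction

### 1.1 Motivation

A classifier with zero training error has equal error rates across groups on its training set. Constraints on those rates therefore cannot enforce Equal Opportunity [HPS16] in the overparameterized regime.

[KPOT21] instead assign different margins to the groups, through the vector-scaling (VS) loss and its limit, the GS-SVM. Their Figure 3 exhibits a margin ratio $\delta_0$ at which the difference of equal opportunity (DEO) vanishes. They locate $\delta_0$ numerically, and note after their Theorem 2 that they have no formula for it.

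This leaves three questions. *Does $\delta_0$ always exist? When it does, is the resulting error the best possible? When it does not, could another loss, or any other way of interpolating, succeed?*

### 1.2 Contributions

All results concern linear classifiers in the model and asymptotic regime of Section 2.

- **A lower bound for all learning rules.** We bound the error of every rule that has small training error and small DEO when the means are randomly oriented. No margin is assumed. Apart from countably many $\gamma$, the bound either equals $1/2$ or is attained by a quadratic program (Theorem 1).
- **When EO hurts every group.** We determine when the best fair interpolating rule is beaten, on all groups at once, by an unfair one (Theorem 2).
- **A formula for $\delta_0$.** We solve for the fair margins of GS-SVM with any number of groups. If the equations have no nonnegative solution, the DEO stays bounded away from zero over all tunings (Theorem 3).
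- **Phase diagrams.** For a small minority with orthogonal, equal-norm means, GS-SVM needs asymptotically $1/(2\pi p)$ times the overparameterization of the best rule. In other examples, the learnable values of $\gamma$ form a bounded set or a disconnected set (Section 7).

### 1.3 Connections to related literature

**Interpolation versus invariance.** The closest work is [WYSC23]. For a two-environment Gaussian model, it constructs parameters, with $d$ at least of order $n^2$, at which every rule that separates the data with a prescribed positive normalized margin has robust error at least $1/2$. We borrow its device of randomly oriented means.

Our lower bound needs no margin, tolerates a constant fraction of training errors, and has a matching algorithm. It gives an exact threshold for their model in the proportional regime (Corollary 3). The regimes and error measures differ, so neither theorem formally contains the other.

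**Margin tuning.** Optimal margins under *label* imbalance are studied in [KPOT21, LZZ25, MC25], and worst-group guarantees for the VS-loss appear in [BWT22]. These works analyze particular algorithms.

**The set of interpolators.** [OR21] find optimal interpolators in regression. For Gaussian mixtures without sensitive groups, [BLR26] bound the excess risk of all interpolators, and [CE26] measure how abundant the accurate ones are.

**Techniques.** We use Gordon's comparison inequality [Gor85, TOH15]. The idea that overfitting has a quadratic budget for moving training margins away from a Gaussian law appears in [MZ22, LZZ25]. We compute that budget conditionally on the empirical group means, which determine the test errors of every learning rule. Linear constraints on group means were used for fairness in [DOB+18], where they equalize training scores. Our constraints generally make those scores unequal.

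## 2 Problem setup

### 2.1 Data model

We use the model of [KPOT21, Sec. 6], with balanced labels and any fixed number $K$ of groups. The $n$ examples $(x_i,g_i,y_i)$ are i.i.d. The label is uniform on $\{\pm1\}$. Independently, the group equals $g\in[K]$ with probability $p_g>0$. The features satisfy
$$x\mid(y,g)\sim\mathcal N(y\mu_g,I_d).$$
Let $M=[\mu_1\cdots\mu_K]$ and $P=\operatorname{diag}(p_1,\dots,p_K)$. The Gram matrix $\Gamma=M^TM$ is fixed and positive definite.

### 2.2 Error and fairness measures

A classifier $\operatorname{sign}(w^Tx+b)$, with $w\ne0$, is rescaled to $\|w\|=1$ before evaluation. Its *test margins* are $t=M^Tw$. With $Q$ the standard normal tail, its conditional errors are
$$\mathcal R_{\pm,g}=Q(t_g\pm b).\tag{1}$$
The group errors, the overall error and the DEO are
$$\mathcal R_g=\tfrac12(\mathcal R_{+,g}+\mathcal R_{-,g}),\qquad \mathcal R=\sum_gp_g\mathcal R_g,\qquad \mathcal R_{\rm deo}=\max_{g,g'}|\mathcal R_{+,g}-\mathcal R_{+,g'}|.$$
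Thus EO holds exactly when $t$ is a multiple of the all-ones vector $\mathbf 1$. We write $\mathcal R_{\rm train}$ for the training error.

### 2.3 Learning regime

We let $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$. A *learning rule* is any sequence of measurable, possibly randomized, maps from training sets to linear classifiers. It may know $\Gamma$, $P$ and $\gamma$.

The means are *randomly oriented* if $M$ is uniformly distributed subject to $M^TM=\Gamma$. A lower bound under this distribution also holds for the worst deterministic sequence of means. For rotation-equivariant rules, including those of Section 3, the law of the errors is the same for every $M$.

**Notation.** Vector inequalities are entrywise, and "w.h.p." means with probability tending to one. For $G\sim\mathcal N(0,1)$, let
$$\psi(c)=\mathbb E(c+G)_+,\qquad \chi(c)=\mathbb E(c+G)_+^2.$$
The function $\psi$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Define
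$$D(\ell)=\operatorname{Var}\big[(G-\psi^{-1}(\ell))_+\big]\ \ (\ell>0),\qquad D(0)=1,\qquad D(\ell)=+\infty\ \ (\ell<0).\tag{2}$$
The geometry enters through
$$a=\Gamma^{-1}\mathbf 1,\qquad H=\Gamma+\gamma P^{-1},\qquad \nu=Ha,\qquad q^2=a^THa.\tag{3}$$
Explicitly, $\nu_g=1+\gamma a_g/p_g$ and $q^2=\sum_ga_g+\gamma\sum_ga_g^2/p_g$, where $\sum_ga_g>0$. Finally, let
$$\gamma_{\max}=\min\{p_g/|a_g|:a_g<0\},$$
with $\gamma_{\max}=\infty$ if $a\ge0$. Then $\nu>0$ if and only if $\gamma<\gamma_{\max}$.

## 3 Algorithms

Write $z_i=y_ix_i$. Let $n_g$ be the size of group $g$, let $\bar z_g$ be the average of its $z_i$, and let $\bar Z=[\bar z_1\cdots\bar z_K]$. Put
$$\hat H=\bar Z^T\bar Z,\qquad \hat\Gamma=\hat H-\operatorname{diag}(d/n_g).$$

**GS-SVM.** For margins $\delta\in(0,\infty)^K$, solve
$$\min_{w,b}\|w\|\quad\text{s.t.}\quad z_i^Tw+y_ib\ge\delta_{g_i},\quad i\in[n].\tag{4}$$
Our results also hold with $b$ fixed to zero. That version is the limit of the norm-constrained VS-loss minimizers [KPOT21, Thm. 3].

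**Plug-in rule.** Take $w=\bar Z\hat\Gamma^{-1}\mathbf 1$ and $b=0$. By (13) below, $M^Tw\to\mathbf 1$ and $\|w\|\to q$ in probability. For every $\gamma$, this rule therefore has vanishing DEO and limiting error $Q(1/q)<1/2$. It need not interpolate.

**Mean-constrained SVM (MC-SVM).** We propose taking $b=0$ and solving
$$\min_w\|w\|\quad\text{s.t.}\quad \bar Z^Tw=\hat H\hat\Gamma^{-1}\mathbf 1,\qquad z_i^Tw\ge1/n,\quad i\in[n].\tag{5}$$
GS-SVM prescribes the smallest training margin of each group, whereas MC-SVM prescribes the average. The value $1/n$ serves only to make the separation strict.

## 4 A motivational example

Figure 3 of [KPOT21] uses two orthogonal means of norm $3$ and minority prior $0.05$. At $\gamma=1$, numerical evaluation of our formulas gives $\delta_0\approx6.5$. The limiting errors under EO are about $9.5\%$ for GS-SVM, $7.7\%$ for MC-SVM and $7.5\%$ for the plug-in rule. In this example, most of the excess error of GS-SVM can be removed without giving up interpolation.

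Now shrink the minority while keeping the means fixed. At $\gamma=1$, the ratio $\delta_0$ eventually ceases to exist, although MC-SVM remains fair. At $\gamma=3/4$, every interpolating rule eventually fails.

## 5 Limits for all learning rules

The obstruction we find is statistical, because suitable classifiers exist.

**Proposition 1 (Fair interpolators exist).** *Let $\gamma\ge1/2$. There is a classifier depending on the data and on $M$ that, w.h.p., has $\mathcal R_{\rm train}=\mathcal R_{\rm deo}=0$. Its error converges in probability to a constant below $1/2$ that does not depend on $P$.*

### 5.1 The optimal error under Equal Opportunity

For $\tau\ge0$, define
$$\Lambda(\tau)=\sum_gp_gD(\tau\nu_g)+\gamma q^2\tau^2-\gamma,\qquad \tau_\star=\sup\big(\{\tau>0:\Lambda(\tau)\le0\}\cup\{0\}\big).\tag{6}$$
We call $\gamma$ **learnable** if $\gamma<\gamma_{\max}$ and $\Lambda(\tau)<0$ for some $\tau>0$. We call it **unlearnable** if $\Lambda(\tau)>0$ for all $\tau>0$. In the latter case $Q(\tau_\star)=1/2$.

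**Theorem 1 (Equal Opportunity under interpolation).** *In the setting of Section 2, the following hold.*

*(a) For every $\epsilon>0$ there is $\eta>0$ such that, for randomly oriented means and every learning rule,*
$$\mathbb P\{\mathcal R_{\rm train}\le\eta,\ \ \mathcal R_{\rm deo}\le\eta,\ \ \mathcal R\le Q(\tau_\star)-\epsilon\}\to0.$$

*(b) If $\gamma$ is learnable, then for every sequence of means with Gram matrix $\Gamma$, MC-SVM is feasible w.h.p. and satisfies*
$$\mathcal R_{\rm train}=0,\qquad \mathcal R_{\rm deo}\xrightarrow{P}0,\qquad \mathcal R\xrightarrow{P}Q(\tau_\star)<1/2.$$

*(c) Every $\gamma\in[1,\gamma_{\max})$ is learnable, and every $\gamma>\gamma_{\max}$ is unlearnable. At most countably many $\gamma$ are neither.*

For learnable $\gamma$ we have $\Lambda(\tau_\star)=0$. Since $0<D\le1$ on $[0,\infty)$, this gives
$$1-1/\gamma\le q^2\tau_\star^2\le1.\tag{7}$$

The proof has two steps. First, for every rule, the *mean training margins* $m=\bar Z^Tw$ determine the test margins through $t\approx\Gamma H^{-1}m$. Achieving $t=\tau\mathbf 1$ therefore forces $m\approx\tau\nu$. Second, making all margins in group $g$ positive while holding their mean at $m_g$ costs $p_gD(m_g)$, out of a total budget of $\gamma(1-m^TH^{-1}m)$. When $\gamma>\gamma_{\max}$, EO requires a negative mean training margin, which no interpolator has.

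The tolerance $\eta$ also covers rules that hold out a sufficiently small fraction of the sample for tuning. It depends on $\epsilon$ and on the model, and it can be small when all group errors are small.

### 5.2 When Equal Opportunity hurts every group

A fairness constraint *levels down* if it leaves all groups worse off [ZLB+22].

**Theorem 2 (Levelling down).** *Let $\gamma$ be learnable and let the means be randomly oriented. Set*
$$c_g=\psi^{-1}(\tau_\star\nu_g),\qquad \zeta=(P+\gamma\Gamma^{-1})(c-\tau_\star\mathbf 1).$$

*(a) If $\zeta\ge0$, then for every $\epsilon>0$ there is $\eta>0$ such that every rule satisfies*
$$\mathbb P\{\mathcal R_{\rm train}\le\eta,\ \max_g\mathcal R_g\le Q(\tau_\star)-\epsilon\}\to0.$$

*(b) Otherwise, there are $\epsilon>0$ and a rule for which, w.h.p., $\mathcal R_{\rm train}=0$ and $\max_g\mathcal R_g\le Q(\tau_\star)-\epsilon$.*

In case (a), MC-SVM also has the optimal worst-group error among interpolating rules. In case (b), imposing EO on such rules harms every group.

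## 6 Tuning the GS-SVM

When $a>0$, let $\tau_0>0$ solve
$$\sum_gp_g\,\chi\Big(\psi^{-1}\big(\gamma\tau_0a_g/p_g\big)\Big)+\gamma\tau_0^2\sum_ga_g=\gamma.\tag{8}$$
The left side increases strictly from $0$ to $\infty$, so the solution exists and is unique. Define
$$\kappa_g^0=\tau_0+\psi^{-1}\big(\gamma\tau_0a_g/p_g\big).\tag{9}$$

**Theorem 3 (Fair margins of GS-SVM).** *Consider any sequence of means with Gram matrix $\Gamma$.*

*(a) Suppose $a>0$ and $\kappa^0>0$. Then GS-SVM with $\delta=\kappa^0$ is feasible w.h.p. and satisfies $\mathcal R_{\rm deo}\xrightarrow{P}0$ and $\mathcal R\xrightarrow{P}Q(\tau_0)$. For every $\epsilon>0$ there is $\eta>0$ such that, w.h.p., every $\delta$ with $\mathcal R_{\rm deo}\le\eta$ has $|\mathcal R-Q(\tau_0)|\le\epsilon$. Moreover, $\gamma$ is learnable and $Q(\tau_0)>Q(\tau_\star)$.*

*(b) Suppose some $a_g\le0$, or $a>0$ and some $\kappa^0_g<0$. Then there is $\eta>0$ such that, w.h.p., no $\delta\in(0,\infty)^K$ yields a solution of (4) with $\mathcal R_{\rm deo}\le\eta$.*

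For two groups, the ratio sought in [KPOT21] is thus
$$\delta_0=\kappa_1^0/\kappa_2^0.$$
Part (b) is uniform in $\delta$, so it covers tuning with unlimited validation data. We make no claim in the boundary case $\min_g\kappa_g^0=0$.

## 7 Phase diagrams

### 7.1 Orthogonal groups

Let $K=2$, $\Gamma=s^2I$ and $p_1=p\le1/2$. Below, $\pi$ denotes the circle constant.

**Corollary 1 (A small minority).** *Fix $s>0$ and $\epsilon\in(0,1/2)$. For all sufficiently small $p$:*

1. *Every $\gamma\le1-\epsilon$ is unlearnable, and every $\gamma\ge1$ is learnable.*
2. *If $\gamma\le(1-\epsilon)/(2\pi p)$, no tuning of GS-SVM achieves EO, in the sense of Theorem 3(b). If also $\gamma\ge1$, EO levels down, in the sense of Theorem 2(b).*
3. *If $\gamma\ge(1+\epsilon)/(2\pi p)$, Theorems 2(a) and 3(a) apply.*

So the threshold $1/(2\pi p)$ of the VS-loss can be lowered to $1$, and asymptotically no further. Any first-order reduction of it requires levelling down.

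The next result explains why the failure is absent from the example in [KPOT21]. Let
$$\beta=ps^2,\qquad \beta_\star=\max_{\tau>0}\tau\psi(-\tau)\approx0.101.$$
That example has $\beta=0.45$.

**Corollary 2 (The role of signal strength).**

1. *If $\beta>\beta_\star$, Theorem 3(a) applies for every $\gamma\ge\beta/(\beta-\beta_\star)$.*
2. *Fix $\beta\in(0,\beta_\star)$ and $\tau$ with $\tau\psi(-\tau)>\beta$. Put $p=\beta/s^2$ and $\gamma=\beta s^2/\tau^2$. For large $s$, Theorem 3(b) applies, although $\gamma$ is learnable and $\tau_\star\to\tau$ as $s\to\infty$.*
3. *There are $s$, $p$ and $\gamma'<1/2$ such that $\gamma'$ and $1$ are learnable but $1/2$ is unlearnable.*

In part 2, taking $\beta$ small allows $\tau$ to be arbitrarily large. GS-SVM can therefore be impossible to tune even when the optimal fair error is arbitrarily small.

### 7.2 Spurious correlations

The model of [WYSC23], scaled to unit noise, has
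$$\mu_1=\mu_c+\mu_s,\qquad \mu_2=\mu_c+\theta\mu_s,$$
with nonzero orthogonal $\mu_c,\mu_s$ and $\theta\in[-1,1)$. Here EO means $w\perp\mu_s$. Direct substitution gives
$$a=\frac{(-\theta,\,1)^T}{(1-\theta)\|\mu_c\|^2},$$
so Theorem 1(c) yields the following.

**Corollary 3 (Too much overparameterization).** *If $\theta\le0$, every $\gamma\ge1$ is learnable. If $\theta>0$, a value $\gamma\ge1$ is learnable below, and unlearnable above,*
$$\gamma_{\max}=p_1\|\mu_c\|^2(1-\theta)/\theta.$$

When $1<\gamma_{\max}<\infty$, the transition at $\gamma_{\max}$ is discontinuous by (7). For example, take $\mu_1=10e_1$, $\mu_2=20e_1+10e_2$ and equal priors. Then $a=(0.03,-0.01)^T$ and $\gamma_{\max}=50$. By (7), MC-SVM achieves EO with error below $0.3\%$ for every $\gamma\in[2,50)$. For $\gamma>50$, no interpolating rule with vanishing DEO beats chance.

## 8 Future work

Our proofs use isotropic Gaussian noise, under which the empirical group means are sufficient statistics. An unknown covariance would require a different link between training and test margins. Theorem 1 also shows that, in the unlearnable phase, a fair rule that beats chance must misclassify a constant fraction of its training set. We do not determine the smallest such fraction.

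## A Preliminaries

The standard Gaussian identities we need are
$$\psi'=1-Q,\qquad \chi'=2\psi,\qquad \psi(c)-\psi(-c)=c,\qquad \chi(-c)+c\psi(-c)=Q(c).\tag{10}$$
For $\ell=\psi(c)$ we have $D(\ell)=\chi(-c)-\psi(-c)^2$. Hence
$$D'(\ell)=-2\psi(-c),\qquad D(\ell)=Q(c)-\ell\,\psi(-c).$$
Thus $D$ is continuous, strictly convex and strictly decreasing on $[0,\infty)$, with $D'(0+)=-\infty$. It is analytic on $(0,\infty)$ and decays faster than any power.

For $m,\kappa\in\mathbb R^K$, define the convex, lower semicontinuous function
$$\Phi(m,\kappa)=\sum_gp_gD(m_g-\kappa_g)+\gamma\,m^TH^{-1}m-\gamma.\tag{11}$$
Then $\Lambda(\tau)=\Phi(\tau\nu,0)$. If $t=\Gamma H^{-1}m$, then $m=t+\gamma P^{-1}\Gamma^{-1}t$. For $m>\kappa$ it follows that
$$\nabla_m\Phi=2P(c+\kappa-t),\qquad c_g=\psi^{-1}(m_g-\kappa_g).\tag{12}$$

Let $Z$ have rows $z_i^T$. Given the groups and $M$, the columns of $\bar Z-M$ are independent with laws $\mathcal N(0,I_d/n_g)$. The law of large numbers and the usual Gaussian operator-norm bound give
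$$M^T\bar Z\xrightarrow{P}\Gamma,\qquad \hat H\xrightarrow{P}H,\qquad \hat\Gamma\xrightarrow{P}\Gamma,\qquad \|Z\|\le C\sqrt n\ \text{ w.h.p.},\tag{13}$$
for a constant $C$.

Consequently, w.h.p., every normalized classifier with $\mathcal R_{\rm train}\le1/4$ has $|b|\le3C$. Indeed, at most $n/9$ examples have $|z_i^Tw|\ge3C$, while each label occurs at least $0.4n$ times. A larger intercept would cause at least $(0.4-1/9)n>n/4$ errors.

## B From training margins to test margins

**Lemma 1.** *For randomly oriented means and any learning rule,*
$$\|M^Tw-\Gamma H^{-1}\bar Z^Tw\|\xrightarrow{P}0.\tag{14}$$

*Proof.* The norms $\|\mu_g\|$ are fixed. The posterior density of $M$ relative to its prior is therefore proportional to $\exp(\sum_gn_g\mu_g^T\bar z_g)$. So the posterior is invariant under orthogonal maps that fix every $\bar z_g$.

Let $\Pi$ project onto the span of these vectors. For each unit vector $w$, the invariance gives
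$$\mathbb E\big[\|M^T(I-\Pi)w\|^2\mid\text{data}\big]\le\frac{\operatorname{tr}\Gamma}{d-K}.\tag{15}$$
This applies to the output of the rule after conditioning also on its random seed. Finally, $M^T\Pi w=M^T\bar Z\hat H^{-1}\bar Z^Tw$, and (13) completes the proof. ∎

**Lemma 2.** *For any sequence of means with Gram matrix $\Gamma$, (14) holds uniformly over the normalized solutions of (4), $\delta\in(0,\infty)^K$.*

*Proof.* By equivariance we may assume random orientation. Suppose the data are separable and both labels occur, so that all solutions are nonzero.

The KKT conditions for (4), with objective $\|w\|^2/2$, give $\hat w=\sum_i\alpha_iz_i$ with $\alpha\ge0$. If the intercept is free, they also give $\sum_i\alpha_iy_i=0$. Put $B_g=\sum_{i:g_i=g}\alpha_i$. Complementary slackness gives $\|\hat w\|^2=\sum_gB_g\delta_g$.

Use primes for a second margin vector. Feasibility of the two solutions gives
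$$\hat w^T\hat w'\ge\sum_gB_g\delta'_g,\qquad \hat w^T\hat w'\ge\sum_gB'_g\delta_g.$$
Take the geometric mean and apply Cauchy–Schwarz:
$$\hat w^T\hat w'\ge\sum_g\sqrt{B_g\delta_g}\sqrt{B'_g\delta'_g}.$$
Define the unit vector $\rho\in\mathbb R^K$ by $\rho_g=\sqrt{B_g\delta_g}/\|\hat w\|$. The last inequality says that the normalized solutions satisfy $\|w-w'\|\le\|\rho-\rho'\|$.

The normalized solutions thus have an $\epsilon$-net whose size $N$ depends only on $\epsilon$ and $K$. Applying (15) to the net, conditionally on the data, gives
$$\mathbb E\Big[\sup_\delta\|M^T(I-\Pi)w_\delta\|\ \Big|\ \text{data}\Big]\le\sqrt{\frac{N\operatorname{tr}\Gamma}{d-K}}+\epsilon\|M\|.$$
Let $n\to\infty$, then $\epsilon\to0$, and conclude as in Lemma 1. ∎

## C Which mean training margins are feasible

We use Gordon's inequality in the following form. Let $S,T$ be compact sets and let $f:S\to\mathbb R^j$, $e:T\to\mathbb R^k$ and $\varphi:S\times T\to\mathbb R$ be continuous. Let $A,h_1,h_2$ have independent standard Gaussian entries. For every real $x$,
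$$\mathbb P\Big\{\min_S\max_T\,(e^TAf+\varphi)<x\Big\}\le2\,\mathbb P\Big\{\min_S\max_T\,\big(\|f\|h_1^Te+\|e\|h_2^Tf+\varphi\big)\le x\Big\}.\tag{16}$$
This is [TOH15, Thm. 3(i)], with the general index sets allowed by [Gor85]. It requires no convexity. We call the min-max on the right the *auxiliary value*.

For $\ell\in\mathbb R^K$, let $\ell[g]\in\mathbb R^n$ have entries $\ell_{g_i}$. Let $J$ be the orthogonal projection on $\mathbb R^n$ that subtracts within-group averages. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the span of $\bar Z$.

Condition on the labels, the groups, $M$ and $\bar Z$. Gaussian residuals are independent of sample means, so $JZ$ is distributed as $J$ times a standard Gaussian matrix. For a fixed $w_\parallel$ in the span of $\bar Z$, we may therefore write, simultaneously for all $v\in\mathbb R^{d-K}$,
$$Z(w_\parallel+Uv)=(\bar Z^Tw_\parallel)[g]+J\big(Av+\|w_\parallel\|h_0\big),\tag{17}$$
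where $A$ and $h_0$ are independent standard Gaussians. We apply (16) under this conditioning and given $h_0$, and then average.

### C.1 A necessary condition

Define the average violation
$$V(w,\kappa,b)=\frac1n\sum_i(\kappa_{g_i}-z_i^Tw-y_ib)_+.$$
Call a triple $(m,\kappa,b)$ **excluded** if either

- $\Phi(m,\kappa)>0$, or
- $\Phi(m,\kappa)=0$, $m>\kappa$ and $b\ne0$.

**Lemma 3.** *For every excluded triple there is $\eta>0$ such that, w.h.p., $V(w,\kappa',b')>\eta$ for all unit vectors $w$ and all $\kappa',b'$ with $(\bar Z^Tw,\kappa',b')$ within distance $\eta$ of $(m,\kappa,b)$.*

*Proof.* Every unit vector satisfies $(\bar Z^Tw)^T\hat H^{-1}(\bar Z^Tw)\le1$. This settles the case $m^TH^{-1}m>1$. Otherwise, set
$$r=\sqrt{1-m^TH^{-1}m},\qquad w_\parallel=\bar Z\hat H^{-1/2}H^{-1/2}m.$$
Then $\|w_\parallel\|^2=1-r^2$ and $m_n:=\bar Z^Tw_\parallel\to m$ in probability.

Every $w$ in the statement is within $O(\sqrt\eta)+o_P(1)$ of some $w_\parallel+Uv$ with $\|v\|=r$. By (13), $V$ is Lipschitz with a bounded constant w.h.p. It therefore suffices to bound
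$$V_n=\min_{\|v\|=r}V(w_\parallel+Uv,\kappa,b)$$
below by a positive constant w.h.p.

If $m_g<\kappa_g$ for some $g$, averaging over that group gives $V_n\ge p_g(\kappa_g-m_g)-o_P(1)$. So assume $m\ge\kappa$. By (17),
$$nV_n=\min_{\|v\|=r}\ \max_{u\in[0,1]^n}u^T\big((\kappa-m_n)[g]-by-JAv-\|w_\parallel\|Jh_0\big).$$
Apply (16) with $f=v$ and $e=-Ju$. For every $u\in[0,1]^n$, the auxiliary value is at least
$$u^T\big((\kappa-m_n)[g]-by-J\mathbf G\big)-r\|h_2\|\,\|Ju\|.\tag{18}$$
Here $\mathbf G=rh_1+\|w_\parallel\|h_0$ is standard Gaussian and independent of the labels and groups, and $\|h_2\|^2/n\to\gamma$.

Take $\ell>0$ with $\ell\ge m-\kappa$. Put $c_g=\psi^{-1}(\ell_g)$ and $\bar D=\sum_gp_gD(\ell_g)$. For $|\lambda|\le1$ and $L>0$, choose
$$u_i=\frac{1-\lambda y_i}{2L}\min\{(-G_i-c_{g_i})_+,L\}.$$
Within group $g$, the untruncated variable $X=(1-\lambda y)(-G-c_g)_+$ satisfies
$$\mathbb EX=\psi(-c_g),\qquad \mathbb E[yX]=-\lambda\psi(-c_g),$$
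$$\mathbb E[GX]=-Q(c_g),\qquad \operatorname{Var}X=D(\ell_g)+\lambda^2\chi(-c_g).$$

Multiply (18) by $2L/n$. Let $n\to\infty$ and then $L\to\infty$. By the law of large numbers and the identity $D(\ell_g)=Q(c_g)-\ell_g\psi(-c_g)$, the limit is at least
$$\bar D+\lambda b\sum_gp_g\psi(-c_g)-r\sqrt{\gamma\Big(\bar D+\lambda^2\sum_gp_g\chi(-c_g)\Big)}.\tag{19}$$

If $\Phi(m,\kappa)>0$, choose $\ell$ close enough to $m-\kappa$ that $\bar D>\gamma r^2$, and take $\lambda=0$. Then (19) is positive.

In the other excluded case, choose $\ell=m-\kappa$, so that $\bar D=\gamma r^2>0$. Then (19) equals $\lambda b\sum_gp_g\psi(-c_g)+O(\lambda^2)$. This is positive for small $\lambda$ with the sign of $b$.

In either case, some fixed finite $L$ shows that the auxiliary value exceeds a positive multiple of $n$ w.h.p. Inequality (16) finishes the proof. ∎

### C.2 A matching sufficient condition

**Lemma 4.** *Suppose $m>\kappa$ and $\Phi(m,\kappa)<0$. Let $m_n\xrightarrow{P}m$ be a function of $\bar Z$ and the groups. Then, w.h.p., some $w$ satisfies*
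$$\|w\|\le1,\qquad \bar Z^Tw=m_n,\qquad z_i^Tw\ge\kappa_{g_i}\ \text{ for all }i.$$

*Proof.* Set $w_\parallel=\bar Z\hat H^{-1}m_n$ and $r_n^2=1-\|w_\parallel\|^2$. Then $r_n^2\to r^2=1-m^TH^{-1}m>0$. By (17) and the minimax theorem, it suffices to show that, w.h.p.,
$$\min_{u\ge0,\ \sum_iu_i=1}\ \max_{\|v\|\le r_n}u^T\big((m_n-\kappa)[g]+JAv+\|w_\parallel\|Jh_0\big)\ge0.$$
Apply (16) with $f=Ju$ and $e=v$, and choose $v=r_nh_1/\|h_1\|$. The auxiliary value is at least
$$\min_u\Big\{r_n\|h_1\|\,\|Ju\|+u^T\big((m_n-\kappa)[g]+J\mathbf G\big)\Big\},\tag{20}$$
where $\mathbf G=r_nh_2+\|w_\parallel\|h_0$ is standard Gaussian.

Choose $0<\ell<m-\kappa$ with $\sum_gp_gD(\ell_g)<\gamma r^2$. Put $c_g=\psi^{-1}(\ell_g)$ and $X_i^\pm=(\pm(G_i+c_{g_i}))_+$. Then $J\mathbf G=JX^+-JX^-$.

The group averages of $X^+\ge0$ converge to $\ell$. Hence, w.h.p., every entry of $(m_n-\kappa)[g]+JX^+$ is positive. Also,
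$$\frac{\|JX^-\|^2}{n}\to\sum_gp_gD(\ell_g)<\gamma r^2=\lim\frac{r_n^2\|h_1\|^2}{n}.$$
By Cauchy–Schwarz, w.h.p. $u^TJX^-\le r_n\|h_1\|\,\|Ju\|$ for all $u$. So (20) is positive w.h.p., and (16) applies with $x=0$. ∎

## D Proofs of Theorems 1 and 2

Let $F(t)=\Phi(H\Gamma^{-1}t,0)$ and let $\mathcal T=\{t:F(t)\le0\}$, a compact convex set. Distances to the empty set are infinite. We claim that for every $\epsilon>0$ there is $\eta>0$ such that, for randomly oriented means and every rule,
$$\mathbb P\{\mathcal R_{\rm train}\le\eta,\ \operatorname{dist}(M^Tw,\mathcal T)>\epsilon\}\to0.\tag{21}$$

Take $\eta\le1/4$. By Appendix A, we may assume that $(\bar Z^Tw,b)$ lies in a fixed compact box. Cauchy–Schwarz over the misclassified examples gives $V(w,0,b)\le4C\sqrt\eta$.

The triples $(m,0,b)$ in this box with $\operatorname{dist}(\Gamma H^{-1}m,\mathcal T)\ge\epsilon/2$ form a compact set of excluded triples. Cover it by finitely many neighborhoods from Lemma 3. For small $\eta$, w.h.p. no classifier with $\mathcal R_{\rm train}\le\eta$ falls in any of them. Lemma 1 now gives (21).

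### D.1 Proof of Theorem 1

**(a)** Differentiation in $b$ shows that
$$\tfrac12\big(Q(\tau+b)+Q(\tau-b)\big)\ge Q(\max\{\tau,0\}).\tag{22}$$
Suppose $t\in\mathcal T$ and $(t,b)$ has zero DEO. Then $t=\tau\mathbf 1$ with $\tau\le\tau_\star$, so (22) gives $\mathcal R\ge Q(\tau_\star)$.

The errors are continuous in $(t,b)$, which ranges over a compact box. Hence there is $\eta'>0$ such that $\operatorname{dist}(t,\mathcal T)\le\eta'$ and $\mathcal R_{\rm deo}\le\eta'$ together imply $\mathcal R>Q(\tau_\star)-\epsilon$. Apply (21) with $\eta'$ in place of $\epsilon$.

**(b)** By convexity, $\Lambda(\tau)<0$ for all $\tau$ slightly below $\tau_\star$. Fix such a $\tau$. Choose a small $\kappa>0$ with $\tau\nu>\kappa$ and $\Phi(\tau\nu,\kappa)<0$.

Apply Lemma 4 with $m_n=\tau\hat H\hat\Gamma^{-1}\mathbf 1$. Dividing the resulting vector by $\tau$ gives a feasible point of (5). So the solution $\hat w$ satisfies $\hat\tau:=1/\|\hat w\|\ge\tau$ w.h.p. The equality constraint and (13) show that $\hat\tau$ is also bounded above w.h.p.

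By equivariance, Lemma 1 applies. It shows that the test margins are
$$\hat\tau\,\Gamma H^{-1}\nu+o_P(1)=\hat\tau\mathbf 1+o_P(1).$$
Thus the DEO vanishes and $\mathcal R\le Q(\tau)+o_P(1)$. Let $\tau\uparrow\tau_\star$ and use (a).

**(c)** If $\gamma>\gamma_{\max}$, some $\nu_g$ is negative, so $\Lambda(\tau)=+\infty$ for all $\tau>0$.

If $\gamma<\gamma_{\max}$, then $\Lambda(0)=1-\gamma$ and $\Lambda'(0+)=-\infty$. Hence every $\gamma\in[1,\gamma_{\max})$ is learnable.

On $(0,\gamma_{\max})$, the function $\Lambda$ has a unique positive minimizer, at which $\Lambda''>0$. By the implicit function theorem, $\min_\tau\Lambda$ is analytic in $\gamma$. It is positive for small $\gamma$. Indeed, $\Lambda(\tau)\le0$ forces $\tau^2\le1/\sum_ga_g$, and on this range $\sum_gp_gD(\tau\nu_g)$ stays bounded away from zero as $\gamma\to0$. The zeros of $\min_\tau\Lambda$ are therefore isolated. Only these zeros and $\gamma_{\max}$ can be neither learnable nor unlearnable. ∎

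### D.2 Proof of Theorem 2

By (12) and $\Gamma^{-1}HP=P+\gamma\Gamma^{-1}$, we have $\nabla F(\tau_\star\mathbf 1)=2\zeta$. Also $F(\tau_\star\mathbf 1)=0$ and $2\zeta^T\mathbf 1=\Lambda'(\tau_\star)>0$.

**(a)** Convexity gives $\zeta^T(t-\tau_\star\mathbf 1)\le0$ on $\mathcal T$. Since $\zeta\ge0$ and $\zeta\ne0$, every $t\in\mathcal T$ has $\min_gt_g\le\tau_\star$. Now use (21) and (22).

**(b)** There is $v>0$ with $\zeta^Tv<0$. For small $\lambda>0$, the vector $t=\tau_\star\mathbf 1+\lambda v$ satisfies $F(t)<0$ and $H\Gamma^{-1}t>0$.

Solve (5) with $t$ in place of $\mathbf 1$. As in the proof of Theorem 1(b), Lemma 4 gives $\|\hat w\|\le1$ w.h.p., and Lemma 1 gives test margins $t/\|\hat w\|+o_P(1)$. Every entry exceeds $\tau_\star$ by a positive constant w.h.p. ∎

## E Analysis of the GS-SVM

### E.1 The limiting solutions

Let $\Psi(\kappa)=\min_m\Phi(m,\kappa)$. The minimizer $m(\kappa)$ is unique by strong convexity. It satisfies $m(\kappa)>\kappa$ because $D'(0+)=-\infty$. Substituting $m=\kappa+\ell$, with $\ell\ge0$, shows that $\Psi$ and $m(\cdot)$ are continuous. Since $D$ is strictly decreasing, $\Psi$ is strictly increasing in each coordinate.

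Write $t=\Gamma H^{-1}m$. By (12), $m=m(\kappa)$ if and only if $m_g-\kappa_g=\psi(t_g-\kappa_g)$ for all $g$. By (10), this is equivalent to
$$p_g\,\psi(\kappa_g-t_g)=\gamma(\Gamma^{-1}t)_g,\qquad g\in[K].\tag{23}$$
At such a point,
$$\gamma\,m^TH^{-1}m=\gamma\,t^T\Gamma^{-1}t+\sum_gp_g\psi(\kappa_g-t_g)^2,$$
and hence
$$\Psi(\kappa)=\sum_gp_g\,\chi(\kappa_g-t_g)+\gamma\,t^T\Gamma^{-1}t-\gamma.\tag{24}$$
For $K=2$, these equations with $\Psi(\kappa)=0$ are a reparameterization of the fixed-$\delta$ equations of [KPOT21, Thm. 2]. We need a version that is uniform in $\delta$.

Define
$$\mathcal S=\{(m(\kappa),\kappa,0):\kappa\ge0,\ \Psi(\kappa)=0\}.$$
This set is compact, since it is closed and its points satisfy $m^TH^{-1}m\le1$ and $0\le\kappa\le m$.

**Lemma 5.** *For every $\epsilon>0$, w.h.p., every solution $(\hat w,\hat b)$ of (4), for every $\delta$, has its triple $(\bar Z^T\hat w,\delta,\hat b)/\|\hat w\|$ within distance $\epsilon$ of $\mathcal S$.*

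*Proof.* Averaging the constraints shows that these triples $(m,\kappa,b)$ satisfy $0\le\kappa_g\le m_g+|b|$. By Appendix A, they lie in a fixed compact box with $\kappa\ge0$, w.h.p. Consider a point of this box at distance at least $\epsilon$ from $\mathcal S$.

If $\Psi(\kappa)\ge0$, the point is excluded. Indeed, either $\Phi(m,\kappa)>0$, or else $\Psi(\kappa)=0$, $m=m(\kappa)$ and $b\ne0$. Solutions of (4) have zero violation, so Lemma 3 rules out a neighborhood of the point.

If $\Psi(\kappa)<0$, then $\Psi(\kappa+2\eta\mathbf 1)<0$ for some $\eta>0$. By Lemma 4, w.h.p. some vector of norm at most one has group margins at least $\kappa+2\eta\mathbf 1$. After rescaling, it strictly improves on any solution whose normalized margins are at most $\kappa+\eta\mathbf 1$. This again rules out a neighborhood.

Finitely many of these neighborhoods cover all the points under consideration. ∎

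### E.2 Proof of Theorem 3

Suppose a point of $\mathcal S$ has $t=\tau\mathbf 1$. Equation (23) becomes
$$p_g\,\psi(\kappa_g-\tau)=\gamma\tau a_g.$$
The left side is positive and $\sum_ga_g>0$, so $\tau>0$ and $a>0$. By (24), the equation $\Psi(\kappa)=0$ is then exactly (8). Thus $\tau=\tau_0$ and $\kappa=\kappa^0$. Conversely, if $a>0$ and $\kappa^0\ge0$, then $(\tau_0\nu,\kappa^0,0)$ belongs to $\mathcal S$.

In case (b), the DEO is therefore a positive continuous function on the compact set $\mathcal S$. Lemmas 2 and 5 prove the claim.

In case (a), the DEO vanishes at exactly one point of $\mathcal S$, where the error is $Q(\tau_0)$. The same lemmas give the assertion about all $\delta$ with small DEO.

Since $\Psi(\kappa^0/2)<0$, Lemma 4 shows that the data are separable w.h.p. For $\delta=\kappa^0$, the normalized margins lie on the ray through $\kappa^0$. On this ray, $\Psi$ vanishes only at $\kappa^0$. The triple therefore converges to $(\tau_0\nu,\kappa^0,0)$, which gives the stated limits.

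Finally,
$$\Lambda(\tau_0)=\Phi(\tau_0\nu,0)<\Phi(\tau_0\nu,\kappa^0)=0.$$
So $\gamma$ is learnable and $\tau_\star>\tau_0$. ∎

### E.3 Proof of Proposition 1

Project the data onto the orthogonal complement of all differences $\mu_g-\mu_{g'}$. Every classifier in this subspace has zero DEO. With $\bar a=\sum_ga_g$, the projected data form a one-group model with mean $Ma/\bar a$, whose squared norm is $1/\bar a$.

Consider (8) and (9) for this model. If $\kappa^0\le0$, then by (10),
$$\gamma=\chi(\kappa^0-\tau_0)+\tau_0\psi(\kappa^0-\tau_0)\le\chi(-\tau_0)+\tau_0\psi(-\tau_0)=Q(\tau_0)<\tfrac12.$$
For $\gamma\ge1/2$ we thus have $\kappa^0>0$. Apply Theorem 3(a) to the projected data. ∎

## F Proofs of Corollaries 1 and 2

Here $a_g=s^{-2}$ and
$$q^2=\frac2{s^2}+\frac{\gamma}{s^4p(1-p)}.$$
Equation (8) can be written as
$$\gamma=\gamma q^2\tau_0^2+\sum_gp_g\operatorname{Var}\big[(\kappa_g^0-\tau_0+G)_+\big].\tag{25}$$
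The variances lie in $(0,1)$, so (7) also holds for $\tau_0$. Define
$$E(\tau)=\frac{\gamma\tau}{(1-p)s^2}-\psi(-\tau).$$
By (9) and (10), $\kappa_2^0$ has the sign of $E(\tau_0)$, and $\zeta_2$ has the sign of $E(\tau_\star)$. Since $p\le1/2$, positivity for group 2 implies positivity for group 1.

### F.1 Proof of Corollary 1

**Part 1.** Suppose $\gamma\le1$ and $\Lambda(\tau)\le0$. Then
$$\tau\le1/q\le\min\{s,\,s^2\sqrt{p/\gamma}\},\qquad \gamma\ge(1-p)D\big(\tau(1+2/s^2)\big).$$
The first bound on $\tau$ gives $\gamma\ge\gamma_1:=D(s+2/s)/2>0$. The second then gives
$$\gamma\ge(1-p)D\big((s^2+2)\sqrt{p/\gamma_1}\big).$$
The right side tends to $1$ as $p\to0$. Learnability for $\gamma\ge1$ follows from Theorem 1(c).

**Part 2.** If $\kappa^0\ge0$, then $\Lambda(\tau_0)\le\Phi(\tau_0\nu,\kappa^0)=0$. So part 1 settles the case $\gamma\le1/2$.

Now let $1/2\le\gamma\le(1-\epsilon)/(2\pi p)$ and $\tau\le1/q$. As $p\to0$, we have $\tau\to0$ uniformly, and
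$$E(\tau)\le\sqrt{\frac{\gamma p}{1-p}}-\psi(-\tau)\le\frac{\sqrt{1-\epsilon}-1}{\sqrt{2\pi}}+o(1)<0.$$
Apply this to $\tau_0$ and, when $\gamma\ge1$, to $\tau_\star$.

**Part 3.** Uniformly over $\gamma\ge(1+\epsilon)/(2\pi p)$, (7) gives $\gamma\tau/s^2=(1+o(1))\sqrt{\gamma p}$ for both $\tau=\tau_0$ and $\tau=\tau_\star$. Since $\psi(-\tau)\le1/\sqrt{2\pi}$, we get $E(\tau)>0$. ∎

### F.2 Proof of Corollary 2

**Part 1.** Suppose $\kappa_2^0\le0$. Then $E(\tau_0)\le0$, so $\gamma\tau_0^2\le(1-p)s^2\beta_\star$. The variance for group 2 in (25) is at most $\chi(0)=1/2$. Also $\beta_\star\le1/8$, because $\tau(G-\tau)_+\le G_+^2/4$. Thus (25) gives
$$\gamma\le\gamma\beta_\star/\beta+p+(1-p)\big(2\beta_\star+\tfrac12\big)<\gamma\beta_\star/\beta+1.$$
Hence $\gamma<\beta/(\beta-\beta_\star)$.

**Part 2.** As $s\to\infty$, we have $\gamma\to\infty$ and $q\to1/\tau$. By (7), both $\tau_0$ and $\tau_\star$ tend to $\tau$. Therefore $E(\tau_0)\to\beta/\tau-\psi(-\tau)<0$.

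**Part 3.** Choose $\lambda>0$ with $D(2\sqrt\lambda)>1/2$, and put $p=\lambda/s^4$. For fixed $\gamma$ and $s\to\infty$, we have $\nu_2\to1$ and $q^2\to\gamma/\lambda$.

At $\gamma=1/2$, the inequality $\Lambda(\tau)\le0$ requires both $\tau\le\sqrt{2\lambda}$ and $(1-p)D(\tau\nu_2)\le1/2$. These conditions are incompatible for large $s$.

At $\gamma=\gamma'$, take $\tau=\sqrt{\lambda/(2\gamma')}$. Then $\Lambda(\tau)\to D(\tau)-\gamma'/2$. This limit is negative for small $\gamma'$, because $D$ decays faster than any power. Finally, $\gamma=1$ is learnable by Theorem 1(c). ∎
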